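\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof of the Maximum Principle for a Time-Optimal Bilevel
Sweeping Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof, under its original assumptions, of the maximum
principle stated by Pereira and Khalil for a time-optimal bilevel sweeping
control problem. The multipliers are written down explicitly. They exist for
every feasible process, so the stated conditions are degenerate, and an example
shows that this is a property of the statement and not of our proof. The
accompanying formula for the generalized gradient of the value function is
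valid as a definition or as an upper estimate, but not as an identity. As a
complement, we prove a modified principle in normal form by an elementary
penalization. This second result also assumes that the drift is $C^1$ in the
state, that zero is interior to the upper level control set, and that lower
level minima are attained.
\end{abstract}

\section{Introduction}

This article concerns the necessary conditions of optimality, in Gamkrelidze's
form, given by Pereira and Khalil \cite{PK} for a minimum-time bilevel problem
with a sweeping process at the lower level. Their proof is the only one we know
of. It combines a smoothing of the sweeping term, a sensitivity analysis of the
value function, Ekeland's principle, exact penalization, a nonsmooth maximum
principle, and a passage to the limit. We replace it by a direct substitution
(Theorem~\ref{main}).

The proof is short because the nontriviality condition of \cite{PK} admits
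multipliers that carry no information about optimality. Example~\ref{ex1} shows
that the theorem becomes false if such multipliers are excluded. For this
reason we also prove, under an extra assumption, a modified set of conditions
with cost multiplier equal to one (Theorem~\ref{normal}). The proof of
Theorem~\ref{main} does not depend on it.

The two mechanisms behind Theorem~\ref{main} are known. Gamkrelidze's
conditions are invariant under a shift of the state constraint multiplier by a
constant, see \cite{AKP} and \cite[Lemma~1]{KZCA}. Maximum principles may also
degenerate when an endpoint is forced onto the boundary of the state
constraint, see \cite{AA}. Our observation is that both apply to \cite{PK}.

Among related works, the smoothing used in \cite{PK} descends from \cite{PFS},
and a bilevel model with several participants is treated in \cite{Cao}. Free
end-time problems with a prescribed moving set and the full normal cone are
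covered by \cite{BBR}. In \cite{CKS} the normal reaction is treated as a control
subject to a complementarity constraint, and Remark~4.4 there notes a
degeneracy of the resulting conditions. Our proof of Theorem~\ref{normal}
adapts the penalty method of McShane \cite{McS} and Berkovitz \cite{Ber}, and the
change of time of Dubovitskii and Milyutin \cite{DM}.

We now describe the problem. A coordinator steers the ball $Q_1+y$, where
$Q_1=R_1B$, inside the ball $Q=q_0+RB\subset\R^n$, with $0<R_1<R$. The exit is a
closed connected set $E\subset\partial Q$, and the target for $y$ is
$\bar E=\partial[(E+R_1B)\cap Q]$. A group, represented by a point $x$, must
remain in $Q_1+y$, whose boundary can push it inwards with speed at most $M>0$.
Write $\chi=(y,x)$, $w=(v,u,u_0)$, $\kappa=M/R_1$, and
\begin{gather*}
F(\chi,w)=\bigl(v,\ f(x,u)-\kappa u_0(x-y)\bigr),\\
h_H(\chi)=\tfrac12\bigl(|y-q_0|^2-(R-R_1)^2\bigr),\qquad
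h_L(\chi)=\tfrac12\bigl(|x-y|^2-R_1^2\bigr).
\end{gather*}
A process $(T,\chi,w)$, with $\chi$ absolutely continuous and $w$ measurable on
$[0,T]$, is \emph{admissible} if
\begin{gather*}
\dot\chi=F(\chi,w),\qquad w\in V\times U\times[0,1],\qquad
u_0\,h_L(\chi)=0\quad\text{a.e.},\\
h_H(\chi)\le0,\quad h_L(\chi)\le0\ \text{ on }[0,T],\qquad
y(0)=y_0,\qquad y(T)\in\bar E .
\end{gather*}
As in \cite{PK}, the control $u_0$ parametrizes the truncated normal cone
$N_{Q_1+y}(x)\cap MB$. The two levels are as follows.
\begin{itemize}
\item For given $(T,y)$, the lower level problem $(P_L(T,y))$ minimizes
$\int_0^T(|u|^2+u_0^2)\,dt$ over the triples $(x,u,u_0)$ that obey the above
constraints on these variables. Its value is $\varphi(T,v)$, where $v=\dot y$.
\item The bilevel problem, in its flattened form $(P_F)$, minimizes $T$ over the
admissible processes with $\int_0^T(|u|^2+u_0^2)\,dt\le\varphi(T,v)$.
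\end{itemize}
Since $\bar E\subset E+R_1B$ and $E\subset\partial Q$, we have
\begin{equation}\label{geom}
|e-q_0|\ge R-R_1\qquad\text{for all }e\in\bar E .
\end{equation}
Hence every admissible $y$ ends in the compact set
$E_0:=\{e\in\bar E:\ |e-q_0|=R-R_1\}$.

Section~\ref{s2} contains the assumptions and the statements. The two theorems
are proved in Sections~\ref{s3} and~\ref{s4}, and Section~\ref{s5} concludes.
The examples are in the Appendix.

\medskip\noindent\textbf{Notation.} $B$ is the closed unit ball, $1_A$ the
indicator function of $A$, and $a^+=\max\{a,0\}$. We write $N_S$ for the
limiting normal cone to $S$, and $\partial$, $\partial^C$ for the limiting and
Clarke subdifferentials. $\mathcal V$ is the set of $V$-valued functions in
$L_2$. The index $i$ ranges over $\{H,L\}$.

\section{Main Theorem}\label{s2}

The assumptions of \cite{PK} are the following. H5 and H6 play no role in our
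proofs.
\begin{itemize}
\item[H1] $f:\R^n\times U\to\R^n$ is bounded, Borel in $u$, and Lipschitz in $x$
uniformly in $u$.
\item[H2] Every set $f(x,U)$ is closed and convex.
\item[H3] $U\subset\R^m$ and $V\subset\R^n$ are compact and convex.
\item[H4] For some $\delta>0$, every set $f(x,U)$ contains $\delta B$.
\item[H5] At contact points, with $\zeta$ the unit outer normal to $Q_1+y$ at
$x$, the number $M$ lies strictly between the minimum and the maximum of
$\langle\zeta,f(x,u)-v\rangle$ over $U\times V$.
\item[H6] Jointly feasible processes exist, and the solution considered is not
isolated among them.
\end{itemize}

For $q=(q_H,q_L)\in\R^{2n}$ and $\nu=(\nu_H,\nu_L)\in\R^2$, put
$\psi=q-\sum_i\nu_i\nabla h_i(\chi)$, that is,
\begin{equation}\label{psi}
\psi_H=q_H-\nu_H(y-q_0)+\nu_L(x-y),\qquad \psi_L=q_L-\nu_L(x-y).
\end{equation}
The Hamilton--Pontryagin functions $H_H$ and $H_L$ of \cite{PK} are both given by
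\[
H(\chi,v,u,q,\nu,r)=\langle\psi_H,v\rangle+\langle\psi_L,f(x,u)\rangle
-r|u|^2+\sigma ,
\]
where $\sigma=0$ if $|x-y|<R_1$, while at contact points
\begin{equation}\label{sigma}
\sigma=\max_{0\le u_0\le1}
\bigl\{-\kappa u_0\langle\psi_L,x-y\rangle-ru_0^2\bigr\}.
\end{equation}
At a contact point, generalized derivatives of $\sigma$ are understood as those
of the expression \eqref{sigma}, so that differentiation in $q$ recovers the
sweeping term. We call a function $\nu$ \emph{compatible} with an arc $\chi$ if
each $\nu_i$ is nonnegative, nonincreasing, and constant on
$\{t:h_i(\chi(t))<0\}$.

The next statement is the main theorem of \cite{PK}, abbreviated by means of
\eqref{psi}.

\begin{theorem}\label{main}
Assume H1--H6. Let $(T^*,\chi^*,w^*)$ solve $(P_F)$, and let $\rho$ be its
partial calmness modulus, or any other nonnegative number. Then there are an
absolutely continuous $q$, a function $\nu$ compatible with $\chi^*$, and
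numbers $\lambda\ge0$, $r=\lambda\rho$ and $c\in\R$, such that the following hold
along the solution.
\begin{enumerate}
\item Nontriviality: $\|q\|_{L_\infty}+\|\nu\|_{TV}+\lambda+r\ne0$.
\item Adjoint equations: almost everywhere,
\begin{align*}
-\dot q_H&\in\partial_yH=-(\nu_H+\nu_L)v^*+\nu_Lf(x^*,u^*)+\partial_y\sigma,\\
-\dot q_L&\in\partial_xH=\partial_x\langle\psi_L,f(x,u^*)\rangle
+\nu_Lv^*+\partial_x\sigma .
\end{align*}
\item Boundary conditions: $\psi_L(0)\in N_{Q_1+y_0}(x^*(0))$,
$\psi_L(T^*)=0$, and $-\psi_H(T^*)\in N_{\bar E}(y^*(T^*))$.
\item Conservation law: $H=\lambda+rc$ for all $t\in[0,T^*]$.
\item Lower level maximum condition: for almost every $t$, $u^*(t)$ maximizes
$\langle\psi_L(t),f(x^*(t),u)\rangle-r|u|^2$ over $u\in U$.
\item Upper level maximum condition: $-\psi_H\in-rG+N_{\mathcal V}(v^*)$.
\end{enumerate}
Here $G$ is the closed convex hull of the functions
$\zeta\in L_2([0,T^*];\R^n)$ with the following property. There are a solution
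$(x,u,u_0)$ of $(P_L(T^*,y^*))$, an absolutely continuous $\bar p$, a function
$\bar\mu$ compatible with $\chi=(y^*,x)$, and $\bar\lambda\ge0$, such that
$\|\bar p\|_{L_\infty}+\|\bar\mu\|_{TV}+\bar\lambda\ne0$, the function
$\bar\psi=\bar p-\sum_i\bar\mu_i\nabla h_i(\chi)$ satisfies condition~3 along
$\chi$, and
\begin{equation}\label{G}
(-\dot{\bar p},\dot\chi)\in
\partial^C_{(\chi,q)}H(\chi,v^*,u,\bar p,\bar\mu,\bar\lambda)\ \text{ a.e.},
\qquad -\bar\lambda\zeta\in\bar\psi_H+N_{\mathcal V}(v^*).
\end{equation}
\end{theorem}

\begin{remark}
In \cite{PK} the set $G$ is named $\partial_v^C\varphi(T^*,v^*)$, with a
defining equality. We shall prove that $G=L_2([0,T^*];\R^n)$. Thus $G$ contains
Clarke's generalized gradient of $\varphi(T^*,\cdot)$. Equality of the two sets
is false in general, by Example~\ref{ex1}. Our multipliers have $r=0$, so
condition~6 also holds with any nonempty set in place of $G$. In particular it
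holds with Clarke's gradient when $\varphi$ is Lipschitz, as it is taken to be
in \cite{PK}.
\end{remark}

To obtain conditions that do restrict the solution, we add one assumption.
\begin{itemize}
\item[H7] Each $f(\cdot,u)$ is $C^1$, $0\in\operatorname{int}V$, and
$(P_L(T,y))$ has a solution whenever it is feasible.
\end{itemize}
The last clause is also used in \cite{PK}, where $\varphi$ is defined as a
minimum. It holds if $f$ is affine in $u$. Indeed, a minimizing sequence then
has a subsequence whose controls converge weakly and whose states converge
uniformly, the constraints pass to the limit, and the cost is weakly lower
semicontinuous.

Given a solution of $(P_F)$, define
\[
A=\{t:h_L(\chi^*(t))=0\},\quad W(t)=V\times U\times[0,1_A(t)],\quad
\cH(\chi,w,q,\nu)=\langle\psi,F(\chi,w)\rangle ,
\]
with $\psi$ as in \eqref{psi}.

\begin{theorem}[Normal form]\label{normal}
Assume H1--H4 and H7, and let $(T^*,\chi^*,w^*)$ solve $(P_F)$, with $T^*>0$.
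Then there are an absolutely continuous $q$ and a bounded measurable $\nu$ such
that $\nu_H$ is nonincreasing, each $\nu_i$ is constant on every interval where
$h_i(\chi^*)<0$, and
\begin{itemize}
\item[(a)] $-\dot q=\nabla_\chi\cH(\chi^*,w^*,q,\nu)$ almost everywhere;
\item[(b)] $\psi_L(0)=\psi_L(T^*)=0$ and $-\psi_H(T^*)\in N_{E_0}(y^*(T^*))$;
\item[(c)] $\cH(\chi^*,w^*,q,\nu)=\max_{w\in W(t)}\cH(\chi^*,w,q,\nu)=1$ almost
everywhere.
\end{itemize}
\end{theorem}

\begin{remark}
Maximizing $\cH$ over $u_0$ gives $H$ with $r=0$. Thus (a)--(c) are the
counterparts of conditions 2--6 for $\lambda=1$ and $\rho=0$, and (c) forces
$\psi\ne0$ almost everywhere. They express time optimality and say nothing about
minimal effort. There are three main changes: $E_0$ replaces $\bar E$, the sign
in condition~6 becomes $\psi_H\in N_V(v^*)$, and $\nu_L$ need not be monotone.
The Appendix shows that none of these changes can be undone in
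Theorem~\ref{normal}. We do not claim that $\nu_L$ has bounded variation.
\end{remark}

\section{Proof of the Main Theorem}\label{s3}

Take
\begin{equation}\label{mult}
q_H(t)=y^*(t)-q_0,\qquad \nu_H\equiv1,\qquad q_L\equiv0,\qquad \nu_L\equiv0,
\qquad\lambda=r=c=0 .
\end{equation}
Then $q$ is absolutely continuous, $\nu$ is compatible with $\chi^*$, and
$r=\lambda\rho$. By \eqref{psi}, $\psi(t)=0$ for every $t$.

\medskip\noindent\emph{Conditions 1--6.} By \eqref{geom},
$|q_H(T^*)|\ge R-R_1>0$, which gives condition~1. Since $q_L$, $\nu_L$ and $r$
are zero, $\psi_L$ and $\sigma$ vanish identically as functions of $(y,x)$.
Hence
\[
H\bigl(\chi,v^*(t),u^*(t),q(t),\nu(t),0\bigr)=\langle y^*(t)-y,\,v^*(t)\rangle .
\]
Condition~2 therefore reads $-\dot q_H=-v^*$ and $-\dot q_L=0$, which is true.
At $y=y^*(t)$ the same formula gives $H=0=\lambda+rc$, which is condition~4.
The function to be maximized in condition~5 is identically zero. Conditions~3
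and~6 hold because $\psi=0$, $r=0$, normal cones contain the origin, and $G$ is
nonempty, as we show next.

\medskip\noindent\emph{The set $G$.} Feasibility for $(P_F)$ means that
$(x^*,u^*,u_0^*)$ solves $(P_L(T^*,y^*))$. Use this solution, together with
$(\bar p,\bar\mu,\bar\lambda)=(q,\nu,0)$ from \eqref{mult}. Only \eqref{G}
remains to be checked. For almost every $t$, and for $(\chi,p)$ near
$(\chi^*(t),q(t))$, we have
\[
H(\chi,v^*,u^*,p,\nu,0)\ \ge\ \langle p_H-(y-q_0),v^*\rangle
+\langle p_L,\,f(x,u^*)-\kappa u_0^*(x-y)\rangle ,
\]
and both sides vanish at that point. At contact times this follows by taking
$u_0=u_0^*(t)$ in \eqref{sigma}, and at the other times $\sigma=u_0^*=0$.
Because $q_L=0$ and $f$ is Lipschitz in $x$, the right side is differentiable at
that point, with gradient
\[
\bigl((-v^*,0),\,F(\chi^*,w^*)\bigr)=(-\dot q,\dot\chi^*).
\]
This vector is therefore a Fr\'echet subgradient of $H$, and hence a Clarke
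subgradient. The second inclusion in \eqref{G} reads $0\in N_{\mathcal V}(v^*)$,
whatever $\zeta$ is. Thus $G=L_2([0,T^*];\R^n)$, and Theorem~\ref{main} is
proved. \qed

\begin{remark}
Only feasibility was used. Imposing the customary normalization $\nu(T^*)=0$,
which \cite{PK} does not require, would not remove the degeneracy. Change the
single value $\nu_H(T^*)$ in \eqref{mult} to $0$. Compatibility is preserved,
since $h_H(\chi^*(T^*))=0$, and nothing changes for $t<T^*$. Moreover,
$-\psi_H(T^*)=q_0-y^*(T^*)$ is normal to $\bar E$, because $y^*(T^*)$ is a point
of $\bar E$ nearest to $q_0$, by \eqref{geom}.
\end{remark}

\section{Proof of the Normal Form}\label{s4}

Two observations take the place of the value function and of the smoothing.

First, \emph{every admissible process has $T\ge T^*$}. Indeed, by H7 its lower
level part can be replaced by a solution of $(P_L(T,y))$. This produces a
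feasible process for $(P_F)$ with the same $T$.

Second, we may freeze the contact set. If $w(t)\in W(t)$ and $h_L=0$ on $A$,
then $u_0h_L=0$ holds automatically. We are left with the vector field $F$,
which is Lipschitz and $C^1$ in $\chi$.

The proof has five steps. We penalize the constraints, show that the minimizers
converge, differentiate the cost, bound the multipliers, and take limits. All
integrals are over $[0,T^*]$ unless otherwise indicated. The letter $C$ denotes
constants independent of $k$, and subsequences are not relabelled.

\subsection{The Penalized Problems}

The space $C(\R^n;\R^n)$, with locally uniform convergence, is separable and
metrizable. So we can choose $(v^j,u^j,a^j)\in V\times U\times\{0,1\}$, $j\ge1$,
such that the triples $(v^j,f(\cdot,u^j),a^j)$ are dense in
$V\times\{f(\cdot,u):u\in U\}\times\{0,1\}$. Put $w^0=w^*$ and
$w^j(t)=(v^j,u^j,a^j1_A(t))$. Since $F$ is affine in $u_0$,
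\begin{equation}\label{dense}
\sup_{j\ge1}\langle p,F(\chi,w^j(t))\rangle
=\max_{w\in W(t)}\langle p,F(\chi,w)\rangle\qquad\text{for all }p,\chi,t .
\end{equation}

The variables of the $k$-th problem are $\xi\in\R^n$, $e\in E_0$, and
$\alpha=(\alpha^0,\dots,\alpha^k)\in L_2$ with $\alpha^0\ge\frac12$ and
$\alpha^j\ge0$. They determine an arc on $[0,T^*]$ by
\begin{equation}\label{state}
\dot\chi=\sum_{j=0}^k\alpha^jF(\chi,w^j),\qquad\chi(0)=(y_0,\xi).
\end{equation}
Let $\omega=\sum_{j\ge0}\alpha^j$, the rate at which real time runs, and let
$\beta=|\alpha^0-1|+\sum_{j\ge1}\alpha^j$. Then $\frac12\le\omega\le1+\beta$.
Let $g_H=h_H^+$, and let $g_L=h_L$ for $t\in A$ and $g_L=h_L^+$ for $t\notin A$.
We minimize
\[
J_k=\int\Bigl(\omega+\frac{\beta^2}2\Bigr)dt+\frac12|\xi-x^*(0)|^2
+\frac k2\Bigl(|y(T^*)-e|^2+\int(g_H^2+g_L^2)\,dt\Bigr).
\]
The choice $\alpha=(1,0,\dots,0)$, $\xi=x^*(0)$, $e=y^*(T^*)$ gives $J_k=T^*$. On
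the set $\{J_k\le T^*\}$, Gronwall's inequality yields
\begin{equation}\label{apriori}
\|\beta\|_{L_2}+\|\chi\|_{L_\infty}\le C,\qquad|\dot\chi|\le C\omega .
\end{equation}
A minimizing sequence therefore has a subsequence along which $\alpha$ converges
weakly, $(\xi,e)$ converges, and $\chi$ converges uniformly. Equation
\eqref{state} is linear in $\alpha$, and $\omega+\beta^2/2$ is convex in
$\alpha$, so the limit is a minimizer. We mark its data with the subscript $k$.

\subsection{Convergence of the Minimizers}

By \eqref{apriori}, along a subsequence, $\chi_k\to\chi$ uniformly and
$(\omega_k,\dot\chi_k)\to(\omega,\dot\chi)$ weakly in $L_2$. Since $J_k\le T^*$,
the limit satisfies $y(T^*)\in E_0$, both state constraints, and $h_L(\chi)=0$
almost everywhere on $A$. By H1--H3, the set
\[
K(t)=\bigl\{(s,sF(\chi(t),w)):\ s\ge\tfrac12,\ w\in W(t)\bigr\}
\]
is closed and convex. It contains $(\omega_k,\sum_j\alpha_k^jF(\chi,w^j))$, whose
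difference from $(\omega_k,\dot\chi_k)$ tends to zero in $L_2$. By Mazur's lemma,
$(\omega,\dot\chi)\in K(t)$ almost everywhere.

Aumann's theorem states that a multifunction into Euclidean space, with nonempty
values and Lebesgue${}\otimes{}$Borel measurable graph, has a measurable
selection. As $F$ is Borel, it provides a measurable $w(t)\in W(t)$ with
$\dot\chi=\omega F(\chi,w)$. In the time variable $\int_0^t\omega$, the pair
$(\chi,w)$ is an admissible process of duration $\int\omega$. Hence
$\int\omega\ge T^*$, and
\[
\tfrac12\|\beta_k\|_{L_2}^2+\tfrac12|\xi_k-x^*(0)|^2
\le T^*-\int\omega_k\ \longrightarrow\ T^*-\int\omega\le0 .
\]
Together with Gronwall's inequality for \eqref{state}, this gives
\begin{equation}\label{conv}
\beta_k\to0\ \text{ in }L_2,\qquad\chi_k\to\chi^*\ \text{ uniformly},\qquad
e_k\to y^*(T^*).
\end{equation}

\subsection{First-Order Conditions}

Write $F_k^j=F(\chi_k,w^j)$ and $D_k=\sum_j\alpha_k^jD_\chi F(\chi_k,w^j)$, so that
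$|D_k|\le C(1+\beta_k)$. Evaluate $g_i$ along $\chi_k$, and define
$\psi_k=(\psi_{H,k},\psi_{L,k})$ by
\begin{equation}\label{adj}
\dot\psi_k=-D_k^{\top}\psi_k+k\sum_ig_i\nabla h_i(\chi_k),\qquad
\psi_k(T^*)=\bigl(k(e_k-y_k(T^*)),\,0\bigr).
\end{equation}
A variation $(\xi',\alpha')$ produces the first-order variation $\chi'$ that solves
$\dot\chi'=D_k\chi'+\sum_j(\alpha')^jF_k^j$ with $\chi'(0)=(0,\xi')$. Integrating
$\frac d{dt}\langle\psi_k,\chi'\rangle$ shows that the last term of $J_k$ has the
directional derivative
\[
-\langle\psi_{L,k}(0),\xi'\rangle
-\int\sum_j(\alpha')^j\langle\psi_k,F_k^j\rangle\,dt .
\]
We may vary $\xi$ freely, increase any $\alpha^j$ on any measurable set, and
decrease $\alpha^0$ on any measurable subset of $\{\beta_k\le\frac14\}$. Since
$\beta$ is $1$-Lipschitz in each $\alpha^j$, minimality gives
$\psi_{L,k}(0)=\xi_k-x^*(0)$ and, almost everywhere,
\begin{equation}\label{max}
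\langle\psi_k,F_k^j\rangle\le1+\beta_k\quad(0\le j\le k),\qquad
\langle\psi_k,F_k^0\rangle\ge1-\beta_k\ \text{ where }\beta_k\le\tfrac14 .
\end{equation}

Decrease $\delta$ in H4 so that also $\delta B\subset V$. For each $x$ and each
unit vector $p\in\R^{2n}$, some $j\ge1$ with $a^j=0$ satisfies
$\langle p,(v^j,f(x,u^j))\rangle>\delta/2$. By compactness, finitely many indices
suffice for all unit $p$ and all $x$ in a ball containing the arcs $x_k$. So, for
large $k$, \eqref{max} implies
\begin{equation}\label{bound}
|\psi_k|\le C(1+\beta_k),\qquad
|\langle\psi_k,F_k^0\rangle-1|\le C\beta_k\qquad\text{a.e.}
\end{equation}
Where $\beta_k>\frac14$, the second inequality is a consequence of the first.

\subsection{The Multipliers in Gamkrelidze's Form}

Let $\nu_{i,k}$ be the primitive of $-kg_i$ with mean value zero, and set
$q_k=\psi_k+\sum_i\nu_{i,k}\nabla h_i(\chi_k)$. Then \eqref{adj} becomes
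\begin{equation}\label{gam}
-\dot q_k=\sum_j\alpha_k^j\,\nabla_\chi\cH(\chi_k,w^j,q_k,\nu_k),\qquad
\nabla_\chi\cH=(D_\chi F)^{\top}\psi-\sum_i\nu_i(\nabla^2h_i)F .
\end{equation}

To bound $\nu_{i,k}$, put
\[
(z,\pi)=(x_k-y_k,\ \psi_{L,k})\ \text{ if }i=L,\qquad
(z,\pi)=(y_k-q_0,\ \psi_{H,k}+\psi_{L,k})\ \text{ if }i=H .
\]
In both cases, \eqref{adj} and \eqref{bound} give
$|\dot\pi+\dot\nu_{i,k}z|\le C(1+\beta_k)^2$. Let
$d=\frac12\min\{R_1,R-R_1\}$. For large $k$ we have $\dot\nu_{i,k}=0$ almost
everywhere on $\{|z|<d\}$. This follows from the definition of $g_i$, since
$|x_k-y_k|\ge d$ on $A$ by \eqref{conv}. Hence $\eta=z/\max\{|z|,d\}^2$ satisfies
$\dot\nu_{i,k}\langle\eta,z\rangle=\dot\nu_{i,k}$. Also $|\eta|\le1/d$ and
$|\dot\eta|\le C(1+\beta_k)$, so that
\[
\Bigl|\frac d{dt}\bigl(\nu_{i,k}+\langle\eta,\pi\rangle\bigr)\Bigr|
=\bigl|\langle\eta,\dot\pi+\dot\nu_{i,k}z\rangle
+\langle\dot\eta,\pi\rangle\bigr|\le C(1+\beta_k)^2 .
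\]
The function $\nu_{i,k}+\langle\eta,\pi\rangle$ thus has total variation and mean
value bounded independently of $k$. It is therefore uniformly bounded.
Consequently $|\nu_k|\le C(1+\beta_k)$ almost everywhere. The numbers
$\nu_{L,k}(0)$ and $\nu_{L,k}(T^*)$ are bounded as well, because
$\psi_{L,k}(0)\to0$ and $\psi_{L,k}(T^*)=0$.

It follows that $q_k$, and each gradient in \eqref{gam}, is bounded by
$C(1+\beta_k)$ almost everywhere. Hence
\begin{equation}\label{approx}
|\dot q_k|\le C(1+\beta_k)^2,\qquad
|\dot q_k+\nabla_\chi\cH(\chi_k,w^*,q_k,\nu_k)|\le C\beta_k(1+\beta_k).
\end{equation}

\subsection{Passage to the Limit}

Since $(1+\beta_k)^2\to1$ in $L_1$, the arcs $q_k$ are uniformly bounded and
equicontinuous. Along a subsequence, $q_k\to q$ uniformly, $\nu_k\to\nu$ weakly in
$L_2$, and $\nu_{L,k}(0)$ and $\nu_{L,k}(T^*)$ converge. The limit satisfies
$|\nu|\le C$ almost everywhere.

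The functions $\cH$ and $\nabla_\chi\cH$ are linear in $(q,\nu)$. For fixed $j$,
their coefficients along $(\chi_k,w^j)$ are bounded and converge pointwise to those
along $(\chi^*,w^j)$. Both functions therefore converge weakly in $L_2$.
Integrating the second inequality of \eqref{approx} over $[0,t]$ and taking the
limit gives (a). From \eqref{max} and \eqref{bound} we obtain, almost everywhere,
$\cH(\chi^*,w^j,q,\nu)\le1$ for all $j$, with equality for $j=0$. By
\eqref{dense}, this is (c).

Next we fix the representatives of $\nu$. If $h_i(\chi^*)<0$ on a compact interval,
then $\nu_{i,k}$ is constant there for large $k$. Thus $\nu_{i,k}$ converges
pointwise on $\{h_i(\chi^*)<0\}$ to a locally constant function. Each $\nu_{H,k}$
is nonincreasing, so $\nu_H$ has a nonincreasing representative, which we take
continuous at $0$ and $T^*$. We set $\nu_L(t)=\lim_k\nu_{L,k}(t)$ for $t\notin A$
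and for $t\in\{0,T^*\}$. Then $\nu$ has the stated properties, and
$\psi_L(0)=\psi_L(T^*)=0$.

Finally, let $\theta=\nu_H(T^*)$ and $\theta_k=\nu_{H,k}(T^*)$. We have
$\theta_k\le0$, since $\nu_{H,k}$ is nonincreasing with mean zero. The terminal
condition in \eqref{adj} gives
\[
\theta(e_k-q_0)-(q_{H,k}+q_{L,k})(T^*)
=(k-\theta_k)\bigl(y_k(T^*)-e_k\bigr)+(\theta-\theta_k)(e_k-q_0).
\]
By minimality, $e_k$ is a point of $E_0$ nearest to $y_k(T^*)$, so
$y_k(T^*)-e_k$ is a proximal normal to $E_0$ at $e_k$. So are both vectors
$\pm(e_k-q_0)$, because $E_0$ lies on a sphere centered at $q_0$. The proximal
normal cone is convex, and hence contains the right side. The left side converges
to $-(\psi_H+\psi_L)(T^*)=-\psi_H(T^*)$. This proves (b), and with it
Theorem~\ref{normal}. \qed

\section{Conclusions}\label{s5}

The maximum principle of \cite{PK} follows from the explicit choice \eqref{mult},
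and it holds at every feasible process. Under H7, modified conditions in normal
form follow from a quadratic penalization. No value function is needed, because the
upper level cost does not depend on the lower level response. We have not proved a
normal form for drifts that are only Lipschitz in the state, nor one that also
reflects the minimization of effort.

\appendix
\section*{Appendix}

In both examples $f(x,u)=u$, $U=B$, $q_0=0$ and $R_1=M=1$. Assumptions H1--H7
hold. For H6, slow the given process down slightly and minimize the effort again.

\begin{example}[The degeneracy of Theorem~\ref{main} is unavoidable]\label{ex1}
Let $n=2$, $V=B$, $R=11$, $E=\{(11,0)\}$ and $y_0=(9,1)$. Then $E_0=\{(10,0)\}$.
Near this point $\bar E$ is the unit circle about $(11,0)$, so
$N_{\bar E}((10,0))=\R\times\{0\}$. The process
\[
T^*=\sqrt2,\qquad v^*\equiv(1,-1)/\sqrt2,\qquad
x^*\equiv(\tfrac{19}2,\tfrac12),\qquad u^*\equiv0,\qquad u_0^*\equiv0
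\]
has minimal time and zero effort, so it solves $(P_F)$. No admissible process is
faster, so $\rho=0$ is a partial calmness modulus.

Since $|x^*-y^*|\le1/\sqrt2<1$, the constant arc $x^*$ remains feasible for all
$(T,v)$ near $(T^*,v^*)$. Thus $\varphi=0$ there, and its Clarke gradient is
$\{0\}\ne G$.

Consider any multipliers satisfying conditions 2--6, either with $r=0$ or with
this Clarke gradient in place of $G$. The function $\nu_L$ is constant on
$[0,T^*]$, and $\nu_H$ is constant on $[0,T^*)$. Condition~2 gives
$\dot q_H=(\nu_H+\nu_L)v^*$ and $\dot q_L=-\nu_Lv^*$. By \eqref{psi}, $\psi_L$ is
constant on $[0,T^*]$ and $\psi_H$ is constant on $[0,T^*)$. Condition~3 gives
$\psi_L=0$. It also gives $\psi_H\in\R\times\{0\}$, because a jump of $\nu_H$ at
$T^*$ changes $\psi_H$ by a multiple of $(10,0)$. Condition~6, with either sign,
gives $\psi_H\in\R(1,-1)$ almost everywhere.

Therefore $\psi=0$ on $[0,T^*)$, and condition~4 gives $\lambda+rc=0$. If $\rho=0$,
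or if $c\in\partial_T^C\varphi=\{0\}$ as in the proof in \cite{PK}, then
$\lambda=0$. The same computation shows that Theorem~\ref{normal} fails with
$\bar E$ in place of $E_0$.
\end{example}

\begin{example}[Monotonicity and sign in Theorem~\ref{normal}]\label{ex2}
Let $n=1$, $V=[-3,3]$, $R=6$, $E=\{6\}$ and $y_0=0$, so that $E_0=\{5\}$. Every
admissible process satisfies $\dot x+\dot y\le4$ almost everywhere. Off the contact
set this is clear, and on it $\dot y=\dot x\le2$ almost everywhere. The sum $x+y$
starts at a value at most $1$ and ends at a value at least $9$, so $T\ge2$.
Equality is attained by $u^*\equiv1$, $u_0^*=1_{[1,2]}$, and
\[
(y^*,x^*)=(3t,\ 1+t)\ \text{ on }[0,1],\qquad
(y^*,x^*)=(1+2t,\ 2t)\ \text{ on }[1,2].
\]
For $T=2$ and $y=y^*$, the same inequalities force $x=x^*$, which determines $u$ and
$u_0$. So this process solves $(P_F)$.

Take any multipliers as in Theorem~\ref{normal}. On $[0,2)$ the function $\nu_H$ is
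constant, and (a) gives $\dot q_H+\dot q_L=\nu_Hv^*$. Hence $\psi_H+\psi_L$ is
constant there. On $(1,2)$ the value $v^*=2$ is interior to $V$, so (c) gives
$\psi_H=0$ and $\psi_L=\frac12$ almost everywhere. On $(0,1)$, (c) gives
$3\psi_H+\psi_L=1$, whence $\psi_H=\psi_L=\frac14$.

Now $q_L=\psi_L+\nu_L(x^*-y^*)$ is continuous, and $x^*(1)-y^*(1)=-1$. So $\nu_L$
jumps upwards by $\frac14$ at $t=1$ and cannot be nonincreasing. Moreover, on
$(0,1)$ we have $-\psi_H\notin N_V(3)=[0,\infty)$, so the sign in condition~6
cannot be kept.
\end{example}

\end{document}
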